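\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\shrink}{shrink}

\begin{document}
\title{Deterministic single-pass QLP decomposition\\ and a fourth-root law for the certified error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
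We consider low-rank approximation of an $n\times n$ matrix $A$ stored outside memory, when each entry may be read once and the algorithm chooses the order of reading. For $4nk\le M\le n^2$, we give a deterministic algorithm with $O(M)$ words of memory that returns a QLP decomposition of rank at most $2k$ and a guaranteed bound on its $2$-norm error. This bound is $O((n^2/M)^{1/4})\,\sigma_{k+1}(A)$. For $M=O(nk)$ the factor is $(n/k)^{1/4}$, compared with $(n/k)^{1/2}$ for Frequent Directions and for subspace-orbit randomized QLP. We prove that the exponent is optimal for certified results. Any single-pass algorithm with $s\ge n$ bits of memory whose error bound is always valid loses a factor $\Omega((n^2/s)^{1/4})$, even if it is randomized and chooses its order adaptively. The same holds for deterministic estimates of the largest singular value. For deterministic algorithms that return only an approximation, we prove the same lower bound when $k\ge n/\sqrt s$, and a weaker polynomial bound for smaller $k$. If the matrix must be read by rows, the optimal exponent for certified results is $1/2$, for any fixed number of passes.
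\end{abstract}

%---------------------------------------------
\section{Introduction}
Let $A\in\R^{m\times n}$ and let $k$ be a target rank. By the Eckart--Young theorem, the truncated singular value decomposition (SVD) $A_k$ is a best approximation of rank $k$, and $\|A-A_k\|_2=\sigma_{k+1}(A)$. A cheaper approximation $\widehat A$ is therefore judged by the factor $\alpha$ in the estimate
\begin{equation}\label{eq:factor}
\|A-\widehat A\|_2\le\alpha\,\sigma_{k+1}(A),
\end{equation}
and by how well it reveals the leading singular values. The QLP decomposition of Stewart \cite{Stewart} serves both purposes. Its truncated form is $\widehat A=QLP^T$, where $Q$ and $P$ have orthonormal columns and $L$ is a small lower triangular matrix. A randomized version is due to Wu and Xiang \cite{WuXiang}.

When $A$ does not fit in memory, reading it can be the dominant cost. This has led to many single-pass methods \cite{HMT,TYUC,Bjarkason,ChangYang}. Ren and Bai \cite{RenBai} took the defining property of such a method to be that no entry of $A$ is accessed twice, and proposed two single-pass randomized QLP algorithms. With $l$ sample vectors, their subspace-orbit algorithm satisfies \eqref{eq:factor} with $\alpha$ of order $\sqrt{n/l}$, with high probability. The bound for their other algorithm is larger \cite[Theorems 4.1 and 4.5]{RenBai}. The deterministic Frequent Directions method \cite{Liberty,GLPW} with $l\ge2k$ stored rows also has a factor of order $\sqrt{n/l}$. We know of no better published worst-case bound for a single-pass method that returns both factors with this amount of memory.

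It is natural to ask how small $\alpha$ can be under this definition. The two methods with factor $\sqrt{n/l}$ read $A$ row by row, but the definition prescribes no order, and a matrix on disk can be read in many ways. We show that the order changes the exponent, and we determine the best exponent for results that come with a guarantee. For $n\times n$ matrices our results are as follows.

\begin{enumerate}
\item[1).] Let $4nk\le M\le n^2$. A deterministic algorithm that reads $A$ once, by square tiles, and uses $O(M)$ words achieves $\alpha=O((n^2/M)^{1/4})$. It computes a valid error bound of this size, and estimates each of $\sigma_1(A),\dots,\sigma_k(A)$ within a factor of the same order. It takes $O(n^2\sqrt M)$ operations, which is more than the $O(n^2l)$ needed to form a sketch.

\item[2).] With $s\ge n$ bits of memory, no order of reading allows a factor smaller than $c(n^2/s)^{1/4}$ for an error bound that is always valid, or for a deterministic estimate of $\sigma_1(A)$. The order may depend on the entries already seen. For polynomially bounded integer entries and an additive tolerance of $1$, this matches the algorithm up to a factor $O(\log^{1/4}n)$.

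\item[3).] A deterministic algorithm that only has to return an approximation $\widehat A$, held in memory at the end, obeys the same lower bound when $k\ge n/\sqrt s$. For $s\ge nk$ this includes all $k\ge n^{1/3}$. For smaller $k$ we prove $\alpha\ge ck^{3/10}(n^2/s)^{1/10}$, and we do not know the exact exponent.

\item[4).] If $A$ is read by rows in $q$ passes, the lower bound in 2) becomes $c(n^2/(qs))^{1/2}$. Frequent Directions attains this exponent in one pass.
\end{enumerate}

The algorithm uses several known ideas. Its shrinking step is that of Frequent Directions. Updating a factorization as columns arrive is the incremental SVD \cite{CGV}, and merging the approximations of blocks is studied in \cite{IwenOng}. Karnin and Liberty \cite{KarninLiberty} monitor the covariance of the residual to obtain spectral bounds for online principal component analysis. The new ingredient is a rule for what to discard. It keeps the error on a horizontal panel below $\sqrt2\,\sigma_{k+1}(A)$ at rank $2k$, whatever the length of the panel and the size of $\sigma_1(A)$.

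Earlier lower bounds concern other guarantees or other classes of algorithms. Frequent Directions is nearly optimal in memory for guarantees stated in terms of $\|A-A_k\|_F$ \cite{GLPW,Woodruff}. Li and Woodruff \cite{LiWoodruff} proved that a linear sketch needs $\Omega(n^2/\alpha^4)$ measurements to estimate $\|A\|_2$ within a factor $\alpha$. Price and Xun \cite{PriceXun} proved a bound of the same form for mergeable summaries that find the leading singular vector. Our lower bounds assume neither linearity nor mergeability. They do not apply to randomized algorithms that may return a wrong answer without noticing. Such algorithms can find a leading right singular vector under a polylogarithmic spectral ratio \cite{PriceXun,KachamWoodruff}.

Section 2 collects the lemmas that we need. Section 3 describes the algorithm and its complexity. Section 4 bounds the matrix and singular value approximation errors. Section 5 proves the lower bounds, and Section 6 concludes.

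%---------------------------------------------
\section{Preliminaries}
The singular values of a matrix $C$ are $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$, extended by zeros. We put $\tau_k^2(C)=\sum_{j>k}\sigma_j^2(C)$. The symbol $\preceq$ denotes the semidefinite order. Entropy and relative entropy $\KL(\cdot\|\cdot)$ are taken with natural logarithms. The letter $c$ denotes a positive absolute constant.

\subsection{Shrinking}
Let $C$ have at least $r$ columns, and let $Y$ hold $r$ leading right singular vectors of $C$. We write $[K,\theta]=\shrink_r(C)$ for
\[
\theta=\sigma_{r+1}^2(C),\qquad K=Y\diag\Big(\sqrt{1-\theta/\sigma_j^2(C)}\Big)_{j=1}^{r},
\]
where the $j$th diagonal entry is zero if $\sigma_j(C)=0$. Replacing $C$ by $CK$ is the basic step of Frequent Directions. We have $\|K\|_2\le1$. We call $CC^T-(CK)(CK)^T$ the \emph{loss} of the step. The next lemma is the standard analysis of that method.

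\begin{lem}[cf.\ \cite{GLPW}]\label{lem:FD}
Let $r\ge2k$. Let $\Delta$ be the sum of the losses of several applications of $\shrink_r$, and let $\delta$ be the sum of their values $\theta$. Then $0\preceq\Delta\preceq\delta I$. If $\Delta\preceq GG^T$, then $\delta\le2\tau_k^2(G)/r$.
\end{lem}
\begin{proof}
The eigenvalues of one loss are $\min\{\sigma_j^2(C),\theta\}$. Hence it lies between $0$ and $\theta I$ and has trace at least $r\theta$. Summing gives the first claim and $\tr\Delta\ge r\delta$. The $k$ largest eigenvalues of $\Delta$ are at most $\delta$, and the others sum to at most $\tau_k^2(G)$. Thus $(r-k)\delta\le\tau_k^2(G)$.
\end{proof}

The following lemma turns a bound on Gram matrices into a bound for a factorization.

\begin{lem}\label{lem:gram}
If $U=GZ$ and $\|Z\|_2\le1$, then $\|G-UZ^T\|_2^2\le\|GG^T-UU^T\|_2$.
\end{lem}
\begin{proof}
We have $(G-UZ^T)(G-UZ^T)^T=GG^T-2UU^T+UZ^TZU^T\preceq GG^T-UU^T$.
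\end{proof}

\subsection{Random sign matrices}
A \emph{sign matrix} has all entries in $\{-1,1\}$.

\begin{lem}\label{lem:norm}
If $Y$ is a uniformly random $n\times n$ sign matrix, then $\Ex\|Y\|_2\le3\sqrt n$. If $X$ is an $n\times n$ sign matrix with independent entries, then $\Ex\|X-\Ex X\|_2\le6\sqrt n$.
\end{lem}
\begin{proof}
A standard Gaussian matrix $G$ has $\Ex\|G\|_2\le2\sqrt n$ \cite[Proposition 10.1]{HMT}. Conditioning on its signs and using Jensen's inequality gives $\Ex\|Y\|_2\le\sqrt{\pi/2}\,\Ex\|G\|_2$. Now let $X'$ be an independent copy of $X$, with $Y$ independent of both, and let $\circ$ be the entrywise product. Then
$\Ex\|X-\Ex X\|_2\le\Ex\|X-X'\|_2=\Ex\|Y\circ(X-X')\|_2\le2\,\Ex\|Y\|_2$.
\end{proof}

\begin{lem}[{\cite[Theorem 6.10]{BLM}, rescaled}]\label{lem:conc}
Let $X$ have independent entries in $[-1,1]$, and let $\Phi$ be convex and $\lambda$-Lipschitz in the Frobenius norm. Then $\Pb(\Phi(X)>\Ex\Phi(X)+t)\le e^{-t^2/(8\lambda^2)}$ for all $t>0$.
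\end{lem}

We use it through the following change of measure.

\begin{lem}\label{lem:transfer}
Let $\mu$ and $\nu$ be laws of a pair $(X,z)$. Suppose that, under $\mu$ and given $z$, $X$ is a sign matrix with independent entries. For each $z$ let $\Phi_z$ be convex and $\lambda$-Lipschitz, with $\Ex_\mu[\Phi_z(X)\mid z]\le a$. Then
\[
\Ex_\nu(\Phi_z(X)-a)_+\le4\lambda\sqrt{\KL(\nu\|\mu)+1}.
\]
\end{lem}
\begin{proof}
Put $V=(\Phi_z(X)-a)_+^2/(16\lambda^2)$. Lemma \ref{lem:conc} gives $\mu(V>x)\le e^{-2x}$, so $\Ex_\mu e^V\le2$. The variational inequality for relative entropy gives $\Ex_\nu V\le\KL(\nu\|\mu)+\ln2$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

%---------------------------------------------
\section{Deterministic single-pass QLP decomposition}
After transposing if necessary, we assume that $m\le n$. The algorithm has two integer parameters $h$ and $r$, with
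\begin{equation}\label{eq:param}
2k\le r\le h\le m,\qquad g=\lceil m/h\rceil .
\end{equation}
We cut $A$ into $g$ horizontal \emph{panels} $A^{(1)},\dots,A^{(g)}$ of $h$ rows, and each panel into \emph{tiles} of $r$ columns. Incomplete panels and tiles are padded with zeros. This at most doubles the dimensions and leaves the singular values unchanged.

\subsection{Approximation of one panel}
A panel is too large to be stored, but a factor of its $h\times h$ Gram matrix is small. We keep an approximation $UZ^T$ of rank at most $2k$ to the part read so far. We also keep a matrix $F$ such that $FF^T$ approximates the Gram matrix of everything discarded.

When a tile arrives, the rank must be reduced to $2k$ again. We retain $k$ directions to make the discarded part small. We retain $k$ more to make it orthogonal to the directions in which the earlier error is largest. The second condition prevents the errors from accumulating.

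\begin{algorithm}[ht]
\caption{Single-pass approximation of a panel}\label{alg:panel}
\textbf{Input:} a panel $G\in\R^{h\times n}$ and integers $k,r$.\\
\textbf{Output:} $U\in\R^{h\times2k}$, $Z\in\R^{n\times2k}$ and $\eta$ such that $\|G-UZ^T\|_2\le\eta$.\\
\textbf{function} $[U,Z,\eta]=\mathrm{PANEL}(G)$
\begin{algorithmic}[1]
\State $U=0\in\R^{h\times2k}$, $F=0\in\R^{h\times r}$, $\delta=0$; $Z$ is an empty matrix with $2k$ columns.
\For{each tile $T$ of $G$, from left to right}
\State $C=[U,\,T]$.
\State Let $V$ hold $k$ leading right singular vectors of $C$.
\State Let $X$ hold $k$ leading left singular vectors of $F$.
\State Choose $J$ with $2k$ orthonormal columns and $\range(J)\supseteq\range([V,\,C^TX])$.
\State $U=CJ$, \ $Z=\diag(Z,I_r)J$, \ $D=C(I-JJ^T)$.
\State $[K,\theta]=\shrink_r([F,\,D])$, \ $F=[F,\,D]K$, \ $\delta=\delta+\theta$.
\EndFor
\State $\eta=(\|F\|_2^2+\delta)^{1/2}$.
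\end{algorithmic}
\end{algorithm}

\subsection{Tiled single-pass QLP decomposition}
The approximations of all panels together would occupy about $2kgn$ words. We therefore merge them as they are produced. The contraction $K$ of each shrinking step is also applied to a left factor $W$, so that no second pass is needed to obtain $Q$.

\begin{algorithm}[ht]
\caption{Tiled single-pass QLP decomposition}\label{alg:main}
\textbf{Input:} $A\in\R^{m\times n}$ and integers $k,r,h$ satisfying \eqref{eq:param}.\\
\textbf{Output:} $Q,P$ with $2k$ orthonormal columns, lower triangular $L$, and $\eta$ such that $\|A-QLP^T\|_2\le\eta$.
\begin{algorithmic}[1]
\State $S=0\in\R^{n\times2k}$, $\delta_0=0$; $W$ is an empty matrix with $2k$ columns.
\For{$i=1,\dots,g$}
\State $[U,Z,\eta_i]=\mathrm{PANEL}(A^{(i)})$.
\State $[X,R]=\texttt{qr}(U,0)$, \ $C=[S,\,ZR^T]$.
\State $[K,\theta]=\shrink_{2k}(C)$, \ $S=CK$, \ $W=\diag(W,X)K$, \ $\delta_0=\delta_0+\theta$.
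\EndFor
\State Delete the rows of $W$ and $S$ that correspond to padding.
\State $[Q_1,R_1]=\texttt{qr}(W,0)$, \ $[Q_2,R_2]=\texttt{qr}(S,0)$.
\State Compute Stewart's decomposition $R_1R_2^T=\widehat QL\widehat P^T$. Set $Q=Q_1\widehat Q$, $P=Q_2\widehat P$.
\State $\eta=(\eta_1^2+\dots+\eta_g^2)^{1/2}+\delta_0^{1/2}$.
\end{algorithmic}
\end{algorithm}

The cost of Algorithm \ref{alg:main} is as follows. As usual, an SVD of an $a\times b$ matrix is counted as $O(ab\min\{a,b\})$ operations.
\begin{itemize}
\item Each entry of $A$ is read once. The tile and $F$ occupy $O(hr)$ words, and all other arrays occupy $O(nk)$ words.
\item Apart from the update of $Z$, one tile takes $O(hr^2)$ operations. There are $O(mn/(hr))$ tiles.
\item The matrices $J$ of one panel occupy $O(nk)$ words in total. If they are stored and multiplied in reverse order, forming $Z$ takes $O(nk^2)$ operations per panel.
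\item Steps 4--5 take $O(nk^2)$ operations per panel, and Steps 7--8 take $O(nk^2)$ operations.
\end{itemize}
Thus the algorithm uses $O(hr+nk)$ words and $O(mnr)$ operations.

%---------------------------------------------
\section{Error analysis}
In this section $\sigma=\sigma_{k+1}(A)$. Arithmetic is exact, except for the rounding considered in Section \ref{sec:round}.

\subsection{Matrix approximation error analysis}
We begin with one panel.

\begin{lem}\label{lem:panel}
Let $G$ be a panel of $A$, and let $U,Z,\eta$ be generated by Algorithm \ref{alg:panel}. Then
\[
\|G-UZ^T\|_2^2\le\eta^2\le2\sigma^2+\frac{2\tau_k^2(G)}{r}.
\]
If $r=h$, the last term can be omitted.
\end{lem}
\begin{proof}
Let $G_t$ consist of the first $t$ tiles, and let $\Delta$ be the sum of the losses in Step 8 so far. We claim that after $t$ tiles
\begin{equation}\label{eq:inv}
U=G_tZ,\qquad\|Z\|_2\le1,\qquad G_tG_t^T=UU^T+FF^T+\Delta,
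\end{equation}
and
\begin{equation}\label{eq:Fbound}
\|F\|_2^2\le2\sigma^2 .
\end{equation}
These hold for $t=0$. Suppose that they hold for some $t$. The next step forms $C=G_{t+1}\diag(Z,I_r)$, and
\[
UU^T+TT^T=CC^T=(CJ)(CJ)^T+DD^T .
\]
Hence \eqref{eq:inv} holds for $t+1$.

Before the update, \eqref{eq:inv} gives $FF^T\preceq GG^T$ and $CC^T\preceq GG^T$. Since $G$ is a submatrix of the padded matrix $A$, both $\sigma_{k+1}(F)$ and $\sigma_{k+1}(C)$ are at most $\sigma$. The choice of $J$ gives
\[
\|D\|_2\le\|C(I-VV^T)\|_2\le\sigma,\qquad X^TD=0 .
\]
Therefore $\range(X)$ is an invariant subspace of $FF^T+DD^T$. On this subspace the matrix agrees with $FF^T$, so its norm there is at most $2\sigma^2$. On the orthogonal complement its norm is at most $\sigma_{k+1}^2(F)+\|D\|_2^2\le2\sigma^2$. Shrinking does not increase the norm, so \eqref{eq:Fbound} holds for $t+1$.

After the last tile, Lemmas \ref{lem:gram} and \ref{lem:FD} give
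\[
\|G-UZ^T\|_2^2\le\|FF^T+\Delta\|_2\le\|F\|_2^2+\delta=\eta^2 .
\]
Since $\Delta\preceq GG^T$, we also have $\delta\le2\tau_k^2(G)/r$. If $r=h$, then $[F,D]$ has only $r$ rows, so every $\theta$ is zero.
\end{proof}

The next theorem is the main upper bound.

\begin{thm}\label{thm:upper}
Let $A\in\R^{m\times n}$ with $m\le n$, and let $k,r,h,g$ satisfy \eqref{eq:param}. Put
\[
\Lambda=\Big(g\,\sigma_{k+1}^2(A)+\frac{\|A-A_k\|_F^2}{r}\Big)^{1/2}\ \text{ if } r<h,
\qquad
\Lambda=\sqrt g\,\sigma_{k+1}(A)\ \text{ if } r=h .
\]
Then the output of Algorithm \ref{alg:main} satisfies
\[
\|A-QLP^T\|_2\le\eta\le6\Lambda .
\]
\end{thm}
\begin{proof}
We have $QLP^T=WS^T$. Deleting the padding cannot increase the error, so we work with the padded matrices. Let $B^{(i)}=UZ^T$ be the approximation of the $i$th panel, and let $B$ be the matrix with panels $B^{(i)}$. Put $\Gamma^2=\sum_i\eta_i^2$. Each panel of $A_k$ has rank at most $k$, so $\sum_i\tau_k^2(A^{(i)})\le\|A-A_k\|_F^2$. Lemma \ref{lem:panel} gives
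\begin{equation}\label{eq:AB}
\|A-B\|_2\le\Gamma\le\sqrt2\,\Lambda .
\end{equation}

In Step 4 we have $B^{(i)}=X(ZR^T)^T$ and $X^TX=I$. Hence $ZR^T=B^{(i)T}X$ and $CC^T=SS^T+B^{(i)T}B^{(i)}$. By induction on $i$, at the end of the loop
\begin{equation}\label{eq:inv2}
S=B^TW,\qquad\|W\|_2\le1,\qquad B^TB=SS^T+\Delta_0,
\end{equation}
where $\Delta_0$ is the sum of the losses in Step 5. Lemmas \ref{lem:gram} and \ref{lem:FD} now give
\begin{equation}\label{eq:BW}
\|B-WS^T\|_2^2\le\delta_0\le\frac{\tau_k^2(B)}{k}\le\frac{\|B-A_k\|_F^2}{k}.
\end{equation}
Together with \eqref{eq:AB}, this proves $\|A-WS^T\|_2\le\eta$.

The $i$th panel of $B-A_k$ has rank at most $3k$ and $2$-norm at most $\eta_i+\sigma$. Thus \eqref{eq:BW} yields $\delta_0\le3\sum_i(\eta_i+\sigma)^2\le3(\Gamma+\sqrt g\,\sigma)^2$. It follows that
\[
\eta\le\big(\sqrt2+\sqrt3\,(\sqrt2+1)\big)\Lambda\le6\Lambda .\qedhere
\]
\end{proof}

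\begin{cor}\label{cor:fourth}
Let $m\le n$ and $4nk\le M\le m^2$. With $r=h=\lceil\sqrt M\rceil$, Algorithm \ref{alg:main} uses $O(M)$ words and
\[
\|A-QLP^T\|_2\le\eta\le9\,(m^2/M)^{1/4}\,\sigma_{k+1}(A).
\]
If $L_k$ is the rank-$k$ truncated SVD of $L$, then
\[
\|A-QL_kP^T\|_2\le\eta+\sigma_{k+1}(L)\le2\eta+\sigma_{k+1}(A).
\]
\end{cor}
\begin{proof}
The assumptions give $2k\le h\le m$ and $g\le2m/\sqrt M$, so the first claim follows from Theorem \ref{thm:upper}. The second follows from the triangle inequality and Weyl's inequality $\sigma_{k+1}(L)\le\sigma+\eta$.
\end{proof}

\begin{rem}
Taller and narrower tiles suit matrices whose singular values decay faster. Let $t$ be a positive integer with $2t^2k\le m$, and take $h=\lceil m/t\rceil$ and $r=2tk$. Then the memory is $O(nk)$, the cost is $O(mnkt)$, and
\[
\eta^2\le36\Big(t\,\sigma_{k+1}^2(A)+\frac{\|A-A_k\|_F^2}{2tk}\Big).
\]
The case $t=1$ is the usual form of a single-pass bound. If $t$ balances the two terms, the bound on $\eta$ is of the order of the geometric mean of $\sigma_{k+1}(A)$ and $\|A-A_k\|_F/\sqrt k$.
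\end{rem}

\begin{rem}\label{rem:rows}
If $A$ must be read by rows, one can use the merging step alone. Each row $a^T$ is appended as $C=[S,a]$, with $X=1$, and $\shrink_r$ is applied for some $r\ge2k$. This is Frequent Directions with a left factor. It uses $O(nr)$ words, and the proof of \eqref{eq:BW} gives $\|A-WS^T\|_2\le\sqrt{\delta_0}\le\sqrt{2m/r}\,\sigma_{k+1}(A)$.
\end{rem}

\subsection{Singular value approximation error analysis}
The computed number $\eta$ bounds the error from above and $\sigma_{k+1}(A)$ from below. This gives relative estimates without any gap assumption.

\begin{thm}\label{thm:values}
Under the assumptions of Theorem \ref{thm:upper}, $|\sigma_j(A)-\sigma_j(L)|\le\eta$ for all $j$. If $r=h$, then the numbers $\ell_j=\max\{\sigma_j(L)-\eta,\ \eta/(6\sqrt g)\}$ satisfy
\[
\ell_j\le\sigma_j(A)\le13\sqrt g\,\ell_j,\qquad j=1,\dots,k .
\]
\end{thm}
\begin{proof}
The first claim is Weyl's inequality. It implies $\ell_j\le\sigma_j(A)$, since also $\eta/(6\sqrt g)\le\sigma_{k+1}(A)$. Finally, $\sigma_j(A)\le\sigma_j(L)+\eta\le\ell_j+2\eta\le(1+12\sqrt g)\,\ell_j$.
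\end{proof}

\subsection{Storage in finite precision}\label{sec:round}
The lower bounds below count the bits of the stored state and do not charge for computation. To compare with them, we check that the state of Algorithm \ref{alg:main} can be rounded.

\begin{thm}\label{thm:round}
In Theorem \ref{thm:upper}, let the entries of $A$ be integers of absolute value at most $H\ge1$. Suppose that each step is performed exactly, but all stored numbers are rounded to multiples of $u=(2nH)^{-c_0}$ after each tile and each panel. Increase the final $\eta$ by $1/2$. If the absolute constant $c_0$ is large enough, then the state occupies $O((hr+nk)\log(2nH))$ bits, and
\[
\|A-QLP^T\|_2\le\eta\le6\Lambda+1 .
\]
\end{thm}
\begin{proof}
Call a quantity negligible if it is at most $(2nH)^{O(1)}u$, with an exponent independent of $c_0$. Define $\Delta$ and $\Delta_0$ as the exact sums of the losses of the steps actually performed, and define $B$ from the stored $U$ and $Z$.

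Consider the defects in the three relations \eqref{eq:inv}. An exact step pads $U-G_tZ$ with zeros and multiplies it by a contraction. It does not increase $\max\{1,\|Z\|_2\}$, and it leaves the defect in the third relation unchanged. The same is true of \eqref{eq:inv2}. As long as the defects are at most $1$, these relations bound every stored number by $(2nH)^{O(1)}$, so one rounding adds a negligible amount to each defect. There are $O(n^2)$ roundings. Hence all defects stay negligible, as do the errors in the stored scalars.

In the proof of \eqref{eq:Fbound}, the new value of $\|F\|_2^2$ now exceeds the maximum of $2\sigma^2$ and the old value by a negligible amount. Consequently every bound on a squared quantity in the proofs of Lemma \ref{lem:panel} and Theorem \ref{thm:upper} holds up to $(2nH)^{O(1)}\sqrt u$. After taking square roots, the two final inequalities hold up to $(2nH)^{O(1)}u^{1/4}$. This is at most $1/2$ for large $c_0$.
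\end{proof}

The same proof applies to the method of Remark \ref{rem:rows}.

%---------------------------------------------
\section{Lower bounds}
In this section the inputs are $n\times n$ sign matrices, $1\le k<n$, and $\alpha\ge1$. Restricting the inputs only strengthens a lower bound.

\begin{defi}\label{def:model}
A deterministic \emph{single-pass algorithm with $s$ bits} is a directed acyclic graph with at most $2^s$ states, all reachable from an initial state. Each nonterminal state names a position of $A$ and has one outgoing edge for each value of that entry. No position is named twice on a path. Each terminal state carries an output. A randomized algorithm is a probability distribution over deterministic ones.
\end{defi}

This is a read-once branching program \cite{Wegener}. It allows arbitrary computation, and the next position may depend on the data. The output is determined by the final contents of memory.

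We consider two guarantees.
\begin{enumerate}
\item[(A)] The algorithm may be randomized and returns a number $b$. We require $\|A\|_2\le b$ on every run. For every $A$, we require $b\le\alpha\|A\|_2$ with probability at least $1/2$.
\item[(B)] The algorithm is deterministic and returns a matrix $\widehat A$, of any rank, such that $\|A-\widehat A\|_2\le\alpha\,\sigma_{k+1}(A)+1$ for every $A$.
\end{enumerate}
Guarantee (A) covers singular value estimates and certified errors. A deterministic estimate $\ell_1$ with $\ell_1\le\sigma_1(A)\le\alpha\ell_1$ gives (A) with $b=\alpha\ell_1$. Next, say that an algorithm has \emph{certified factor} $\alpha$ if it returns $\widehat A$ and $\eta$ such that $\|A-\widehat A\|_2\le\eta$ on every run, and $\eta\le\alpha\sigma_{k+1}(A)+1$ with probability at least $1/2$ for every $A$. Then $b=\|\widehat A\|_2+\eta\le\|A\|_2+2\eta$ gives (A) with factor $2\alpha+3$.

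The proofs use the standard cut-and-paste principle for branching programs. The inputs that produce the same states at a few checkpoints form a product set. We show that a rank-one matrix can be planted in such a set, although a typical member of the set has norm $O(\sqrt n)$.

\subsection{Planting a rank-one matrix}
\begin{defi}
A set $E$ of positions is \emph{$d$-thin} if at most $d$ rows contain more than $d$ positions of $E$.
\end{defi}

A set of $d$ complete rows is $d$-thin, and so is every set of at most $d^2$ positions. These two facts lead to the exponents $1/2$ and $1/4$.

Fix $\eps>0$. Let $\mu_E$ be the following law of $(X,z)$. The pair $z=(u,v)$ is uniform on $\{\pm1\}^n\times\{\pm1\}^n$. Given $z$, the entries of $X\in\{\pm1\}^E$ are independent, with
\[
\Pb(X_{ij}=x\mid z)=\frac{e^{\eps x u_iv_j}}{2\cosh\eps}.
\]
Thus $\Ex[X_{ij}\mid z]=u_iv_j\tanh\eps$.

The next lemma is the key step. It forces $X$ into a prescribed set while keeping $z$ exactly uniform, so that different sets of positions can later share the same $z$.

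\begin{lem}\label{lem:plant}
Let $E$ be $d$-thin, and let $\mathcal A\subseteq\{\pm1\}^E$ have cardinality $2^{|E|}e^{-\kappa}$. There is a law $\nu_E$ of $(X,z)$ under which $X\in\mathcal A$, the vector $z$ is uniform, and
\[
\KL(\nu_E\|\mu_E)\le\kappa+\eps^2\kappa+17\eps^4d\,|E| .
\]
\end{lem}
\begin{proof}
\emph{Construction.} Call a row heavy if it contains more than $d$ positions of $E$, and light otherwise. Order the $2n$ lines of the matrix so that the heavy rows come first, then the columns, and then the light rows. Write $z_w$ for the sign attached to line $w$. Assign each position of $E$ to the later of its two lines, and let $E_w$ be the set assigned to $w$. Then $|E_w|\le d$, and $E_w$ is empty for a heavy row. For $e\in E_w$, let $o(e)$ be the other line through $e$. Put
\[
y_w=\sum_{e\in E_w}X_ez_{o(e)},\qquad\text{so that}\qquad\sum_wz_wy_w=\sum_{(i,j)\in E}X_{ij}u_iv_j .
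\]

Draw $X$ uniformly from $\mathcal A$, and then draw the signs in order, as follows. Let $X_{<w}$ denote the entries assigned to lines before $w$, and let $\mathcal F_w$ be generated by $X_{<w}$ and the earlier signs. By monotonicity, there is a unique $\mathcal F_w$-measurable number $c_w$ such that
\[
\phi_w=\tanh(\eps y_w-c_w)\qquad\text{satisfies}\qquad\Ex[\phi_w\mid\mathcal F_w]=0 .
\]
Given $X$ and the earlier signs, draw $z_w\in\{\pm1\}$ with mean $\phi_w$. This defines $\nu_E$. Since $\Ex[z_w\mid\mathcal F_w]=0$, the vector $z$ is uniform.

We record three properties of the construction.
\begin{enumerate}
\item[(i)] The signs before $w$ depend on $X$ only through $X_{<w}$. Hence the law of $X_{E_w}$ given $\mathcal F_w$ depends only on $X_{<w}$.
\item[(ii)] For a heavy row, $\phi_w=0$. The signs of the heavy rows are uniform and independent of $X$.
\item[(iii)] For a column, $y_w$ involves only signs of heavy rows. By (i), $c_w$ does not depend on the signs of other columns. Hence, given $X$ and the signs of the heavy rows, the column signs are independent with means $\phi_w$.
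\end{enumerate}

\emph{The relative entropy.} Let $f(x)=\ln\cosh x$. The probability of $(X,z)$ under $\nu_E$, for $X\in\mathcal A$, is
\[
\frac1{|\mathcal A|}\prod_w\frac{e^{z_w(\eps y_w-c_w)}}{2\cosh(\eps y_w-c_w)} .
\]
We divide by its probability under $\mu_E$, take logarithms, and use $\Ex z_wc_w=0$. This gives
\begin{equation}\label{eq:KL}
\KL(\nu_E\|\mu_E)=\kappa+|E|f(\eps)-\sum_w\Ex f(\eps y_w-c_w).
\end{equation}
Here and below, expectations refer to $\nu_E$. Since $f(\eps)\le\eps^2/2$, it remains to bound the sum from below.

\emph{Two variance bounds.} For $e\in E_w$ put $m_e=\Ex[X_e\mid X_{<w}]$. A sign with mean $m$ has entropy at most $\ln2-m^2/2$. The chain rule and subadditivity of entropy give
\begin{equation}\label{eq:m}
|E|\ln2-\kappa\le\sum_{e\in E}\Big(\ln2-\tfrac12\Ex m_e^2\Big),\qquad\text{that is,}\qquad\sum_{e\in E}\Ex m_e^2\le2\kappa .
\end{equation}
For a column $w$, the variable $\phi_w$ has conditional mean zero and $\tanh$ is $1$-Lipschitz. Using (ii), we obtain
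\begin{equation}\label{eq:phi}
\Ex\phi_w^2\le\eps^2\,\Ex\operatorname{Var}(y_w\mid\mathcal F_w)\le\eps^2\,\Ex y_w^2=\eps^2|E_w|\le\eps^2d .
\end{equation}

\emph{Symmetrization.} For real $a$ and $a'$,
\[
f(a-a')=f(a)+f(a')+\ln(1-\tanh a\tanh a')\le f(a)+f(a')-\tanh a\tanh a' .
\]
If $a$ and $a'$ are independent and identically distributed, it follows that
\begin{equation}\label{eq:sym}
\Ex f(a)\ge\tfrac12\Ex f(a-a').
\end{equation}
Fix a column or a light row $w$. Let $X'$ be a conditionally independent copy of $X_{E_w}$ given $\mathcal F_w$. Applying \eqref{eq:sym} conditionally on $\mathcal F_w$ gives
\[
\Ex f(\eps y_w-c_w)\ge\tfrac12\Ex f\Big(\eps\sum_{e\in E_w}(X_e-X_e')z_{o(e)}\Big).
\]
Now condition on $X$ and $X'$ and, if $w$ is a light row, also on the signs of the heavy rows. By (i)--(iii), the signs $z_{o(e)}$, $e\in E_w$, are then independent with means $\phi_{o(e)}$. Let $z'$ be a conditionally independent copy of them. A second application of \eqref{eq:sym} gives
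\[
\Ex f(\eps y_w-c_w)\ge\tfrac14\Ex f(\xi),\qquad
\xi=\eps\sum_{e\in E_w}(X_e-X_e')(z_{o(e)}-z'_{o(e)}).
\]
Under this conditioning, the terms of $\xi$ are independent, symmetric, and bounded by $4\eps$. Hence $\Ex\xi^4\le3(16\eps^2|E_w|)^2\le768\,\eps^4d\,|E_w|$. Since $\phi_{o(e)}$ is $\mathcal F_w$-measurable, (ii) and \eqref{eq:phi} also give
\[
\Ex\xi^2=4\eps^2\sum_{e\in E_w}\Ex\big[(1-m_e^2)(1-\phi_{o(e)}^2)\big]
\ge4\eps^2\sum_{e\in E_w}\big(1-\Ex m_e^2-\eps^2d\big).
\]
Finally, $f(x)\ge x^2/2-x^4/12$ for all real $x$. Summing over $w$ and using \eqref{eq:m}, we get
\[
\sum_w\Ex f(\eps y_w-c_w)\ge\frac{\eps^2}{2}\big(|E|-2\kappa-\eps^2d\,|E|\big)-16\,\eps^4d\,|E| .
\]
Substitution into \eqref{eq:KL} proves the lemma.
\end{proof}

\subsection{Algorithms that are constant on product sets}
A \emph{$d$-thin product} is a nonempty set of sign matrices of the form
\[
\{X:\ X_{E_t}\in\mathcal A_t\text{ for all }t\},
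\]
where the sets $E_t$ are $d$-thin and partition the positions, and $\mathcal A_t\subseteq\{\pm1\}^{E_t}$. Different products may use different sets $E_t$.

\begin{lem}\label{lem:product}
Let $d\ge1$ and $0<\gamma\le1$. Suppose that the sign matrices are partitioned into at most $\exp(\gamma n^2/512)$ $d$-thin products, and that the output of a deterministic algorithm is constant on each of them.
\begin{enumerate}
\item[(a)] If the output $b$ satisfies $\|A\|_2\le b$ for all $A$, and $b\le\alpha\|A\|_2$ for at least half of all $A$, then $\alpha\ge c\sqrt{\gamma n/d}$.
\item[(b)] If the algorithm satisfies {\rm(B)}, then $\alpha\ge c\min\{\sqrt{\gamma n/d},\ \sqrt{k/\gamma}\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\eps^2=\gamma/(9000d)$, and let $\mu$ be the law $\mu_E$ for the set of all positions. Draw a uniform sign matrix $Y$, and let $(E_t,\mathcal A_t)$ describe the product that contains it. Write $|\mathcal A_t|=2^{|E_t|}e^{-\kappa_t}$. This product has probability $\exp(-\sum_t\kappa_t)$. Thus $\Ex\sum_t\kappa_t$ is the entropy of the partition, which is at most $\gamma n^2/512$.

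Draw $z=(u,v)$ uniformly and independently of $Y$. Given $Y$ and $z$, draw the blocks $X_{E_t}$ independently from the conditional laws $\nu_{E_t}(\cdot\mid z)$ of Lemma \ref{lem:plant}. Then $X$ and $Y$ lie in the same product, so they have the same output. Let $\nu$ be the law of $(X,z)$. Since $X$ determines its product,
\[
\frac{\nu(X,z)}{\mu(X,z)}=\prod_te^{-\kappa_t}\,\frac{\nu_{E_t}(X_{E_t}\mid z)}{\mu_{E_t}(X_{E_t}\mid z)} .
\]
Given the product, $(X_{E_t},z)$ has law $\nu_{E_t}$, because $z$ is uniform under that law. Lemma \ref{lem:plant} therefore yields
\begin{equation}\label{eq:total}
\KL(\nu\|\mu)\le\eps^2\,\Ex\sum_t\kappa_t+17\eps^4dn^2\le\frac{\gamma\eps^2n^2}{256}.
\end{equation}

Put $N=X-(\tanh\eps)\,uv^T$. The function $-u^TNv/n$ is affine and $1$-Lipschitz in $X$, and has conditional mean zero under $\mu$. Let $\zeta$ be its positive part. Since $\tanh\eps\ge3\eps/4$, Lemma \ref{lem:transfer} and \eqref{eq:total} give
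\begin{equation}\label{eq:big}
\|X\|_2\ge\frac{u^TXv}{n}\ge\frac{3\eps n}{4}-\zeta,\qquad\Ex_\nu\zeta\le\frac{\eps n}{4}+4 .
\end{equation}

For (a), consider the event that $b\le\alpha\|Y\|_2$. It has probability at least $1/2$, and on it $\|X\|_2\le b\le\alpha\|Y\|_2$. Integrating over this event and using \eqref{eq:big} and Lemma \ref{lem:norm}, we obtain
\[
\frac{3\eps n}{8}-\frac{\eps n}{4}-4\le3\alpha\sqrt n .
\]
Hence $\alpha\ge\eps\sqrt n/56$.

For (b), let $\Phi_z(X)=(k^{-1}\sum_{j\le k}\sigma_j^2(N))^{1/2}$. This is a norm of $N$, and it is at most both $\|N\|_2$ and $\|N\|_F/\sqrt k$. Since $X-N$ has rank one, $\sigma_{k+1}(X)\le\sigma_k(N)\le\Phi_z(X)$. Lemmas \ref{lem:norm} and \ref{lem:transfer} give
\[
\Ex_\nu\sigma_{k+1}(X)\le6\sqrt n+\frac{\eps n}{4}\sqrt{\frac\gamma k}+4 .
\]
The same matrix $\widehat A$ approximates $X$ and $Y$, so
\[
\|X\|_2\le(1+\alpha)\|Y\|_2+\alpha\,\sigma_{k+1}(X)+2 .
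\]
Taking expectations and using \eqref{eq:big} and $\alpha\ge1$, we find
\[
\frac{\eps n}{2}\le\alpha\Big(22\sqrt n+\frac{\eps n}{4}\sqrt{\frac\gamma k}\Big).
\]
Thus $\alpha\ge\min\{\eps\sqrt n/88,\ \sqrt{k/\gamma}\}$.
\end{proof}

\subsection{Lower bound for an arbitrary order}
We can now prove the main lower bound.

\begin{thm}\label{thm:lower}
Let $n\le s\le n^2$ and $\rho=n^2/s$. Consider a single-pass algorithm with $s$ bits, in the sense of Definition \ref{def:model}.
\begin{enumerate}
\item[(a)] If it satisfies {\rm(A)}, then $\alpha\ge c\rho^{1/4}$.
\item[(b)] If it satisfies {\rm(B)}, then $\alpha\ge c\min\{\rho^{1/4},\ k^{3/10}\rho^{1/10}\}$. In particular, $\alpha\ge c\rho^{1/4}$ when $k\ge\sqrt\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
We may assume that $n\ge8$. In case (a), averaging lets us fix the randomness so that $b\le\alpha\|A\|_2$ for at least half of all inputs. So the algorithm is deterministic in both cases.

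We first arrange that each state determines the set of positions already read. For a nonterminal state $x$, let $R(x)$ be the union of the sets read on all paths to $x$. For a terminal state, let $R(x)$ be the set of all positions. If $x$ reads the position $e$ and has an edge to $y$, then $e\notin R(x)$ and $R(x)\cup\{e\}\subseteq R(y)$. On this edge, insert a chain of states that read and ignore the remaining positions of $R(y)$. If the initial state is terminal, put such a chain before it. Now all paths to a given state read the same set, and every complete path reads each position exactly once. The outputs are unchanged, and there are at most $3n^22^s\le2^{2s}$ states.

Let $0<\gamma\le1$ and $d=\lceil40\sqrt{s/\gamma}\,\rceil$, and suppose that $d\le n$. Record the state after every $d^2$ reads and at the end. This gives states $x_1,\dots,x_p$ with $p\le2n^2/d^2$. Let $x_0$ be the initial state. The record determines the set $E_t$ read between $x_{t-1}$ and $x_t$. This set has at most $d^2$ positions, so it is $d$-thin. An input has the given record if and only if, for each $t$, its entries on $E_t$ lead from $x_{t-1}$ to $x_t$. Hence the inputs with a given record form a $d$-thin product, on which the output is constant. The logarithm of the number of records is at most
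\[
2sp\ln2\le\frac{3sn^2}{d^2}\le\frac{\gamma n^2}{512}.
\]
Thus the conclusions of Lemma \ref{lem:product} hold. They also hold when $d>n$, since then $\sqrt{\gamma n/d}<1\le\alpha$.

We have $\sqrt{\gamma n/d}\ge\gamma^{3/4}\rho^{1/4}/7$. Taking $\gamma=1$ proves (a). Taking $\gamma=\min\{1,(k/\sqrt\rho)^{2/5}\}$ proves (b).
\end{proof}

Theorems \ref{thm:round} and \ref{thm:lower} together give the fourth-root law.

\begin{cor}\label{cor:law}
There is an absolute constant $c_1$ with the following property. Let $c_1nk\log n\le s\le n^2$, and consider $n\times n$ matrices with integer entries of absolute value at most $n$. Then the best certified factor $\alpha^*$ of a single-pass algorithm with $s$ bits satisfies
\[
c\,\Big(\frac{n^2}{s}\Big)^{1/4}\le\alpha^*\le c_1\Big(\frac{n^2\log n}{s}\Big)^{1/4}.
\]
If $k\ge n/\sqrt s$, the same bounds hold for the best factor in {\rm(B)}.
\end{cor}
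\begin{proof}
For the upper bound, use Theorem \ref{thm:round} with the parameters of Corollary \ref{cor:fourth} and $M$ a small constant multiple of $s/\log n$. For the lower bound, restrict the algorithm to sign matrices and use Theorem \ref{thm:lower}.
\end{proof}

\subsection{Lower bound for row order}
The gain over Frequent Directions comes from the order of reading, as the next theorem shows.

\begin{thm}\label{thm:rows}
Consider an algorithm with $s$ bits of memory that makes $q$ passes over $A$, each of them row by row from top to bottom. Let $n\le qs\le n^2$ and $\rho=n^2/(qs)$.
\begin{enumerate}
\item[(a)] If it satisfies {\rm(A)}, then $\alpha\ge c\rho^{1/2}$.
\item[(b)] If it satisfies {\rm(B)}, then $\alpha\ge c\min\{\rho^{1/2},\ k^{1/3}\rho^{1/6}\}$. In particular, $\alpha\ge c\rho^{1/2}$ when $k\ge\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix the randomness as before. Let $0<\gamma\le1$ and $d=\lceil1024qs/(\gamma n)\rceil$. Again we may assume that $d\le n$. Cut the rows into at most $2n/d$ consecutive groups of at most $d$ rows, and record the state after each group in each pass. For a given record, each group is constrained only by the $q$ transitions that it must produce. Hence the inputs with that record form a $d$-thin product. The logarithm of the number of records is at most $2qsn/d\le\gamma n^2/512$. So Lemma \ref{lem:product} applies, with $\sqrt{\gamma n/d}\ge\gamma\sqrt\rho/33$. Take $\gamma=1$ for (a), and $\gamma=\min\{1,(k/\rho)^{1/3}\}$ for (b).
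\end{proof}

For fixed $q$ and $s\ge c_1nk\log n$, the method of Remark \ref{rem:rows} attains the bound in (a) up to a factor $O(\sqrt{\log n})$. It also attains the bound in (b) when $k\ge\rho$, which includes all $k\ge\sqrt n$.

%---------------------------------------------
\section{Conclusions}
If the order of reading is free, one deterministic pass over an $n\times n$ matrix with $O(nk)$ words of memory gives a QLP decomposition with certified error $O((n/k)^{1/4})\,\sigma_{k+1}(A)$. Up to logarithmic factors, no order of reading gives a better certified factor. In row order the corresponding optimal exponent is $1/2$, and a fixed number of extra passes does not change it.

Two questions are not settled here. For deterministic algorithms that return neither an error bound nor a singular value estimate, our bounds match only when $k\ge n/\sqrt s$, or $k\ge n^2/s$ in row order. We also do not know whether the fourth-root factor can be reached deterministically with $O(n^2k)$ operations.

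\end{document}
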